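\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sq}{\hfill$\blacksquare$\par\medskip}

\title{A short proof of the balanced truncation error bound for linear switched systems, with input-dependent dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gosea, Petreczky, Antoulas and Fiter reduce a linear switched system by balancing positive definite solutions of coupled Lyapunov equations. Their main theorem bounds the output error for zero initial state, a given input, and all sufficiently slow switching signals. We give a short self-contained proof, which reduces the problem to the first active mode and does not use their auxiliary assumptions.

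The dwell time depends on the input, as the statement of the theorem permits. The original proof asserts a dwell time valid for all inputs, and an example with two states shows that this stronger claim is false. When the coupling terms of the Lyapunov equations are positive definite, a common dwell time does exist if the bound is enlarged by an explicit factor.
\end{abstract}

\section{Introduction}

Detailed models of physical processes are often too large to simulate repeatedly. Model order reduction replaces them by smaller ones, and an error bound tells the user how far the replacement can be trusted. For linear time-invariant systems the standard method with such a bound is balanced truncation (BT) \cite{moore}. Its error is at most twice the sum of the discarded singular values \cite{enns,glover}. For time domain proofs, see \cite{sr,redmann}.

A linear switched system (LSS) moves between finitely many linear subsystems, or modes, and its state may be reset at each switch. BT has been carried over to LSS in several ways. Gramians common to all modes are treated in \cite{pwl}, and reformulations without switching in \cite{su,pgb}. In \cite{hybrid}, each mode has its own Gramians, the resets are required to be nonexpansive with respect to them, and an error bound is obtained for arbitrary switching. Recent a posteriori estimates are reviewed in \cite{kmuv}.

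Our subject is the method of Gosea, Petreczky, Antoulas and Fiter \cite{gpaf}, whose Gramians solve coupled Lyapunov equations.\footnote{Statements and numbering refer to the arXiv version of \cite{gpaf}. We have not compared the wording of the journal version.} Their main result, Theorem 4.2, fixes an input $u$ and then asserts that there is a dwell time $\mu$ for which
\[
\|y-\hat y\|_2\le 2\beta\|u\|_2 .
\]
Here $y$ and $\hat y$ are the zero-state outputs of the full and reduced models, and $\beta$ is formed from the discarded singular values. The argument in \cite{gpaf} uses a storage function for the pair of states, an estimate of its jumps, and a chain of intermediate switched systems.

We prove this statement in Theorem \ref{main} with none of these. Until time $\mu$ nothing switches, and the error of a single mode is \emph{strictly} below the bound. After time $\mu$, the error is dominated by the tail of one fixed $L_2$ function, which is small for large $\mu$. Both ingredients are classical in nature and are proved here in full. The first is a scalar form of the frequency domain argument of Enns \cite{enns}. The second is the usual slow switching estimate \cite{morse,liberzon}. We know of no earlier proof of the theorem along these lines.

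The order of the quantifiers matters. The proof in \cite{gpaf} selects a $\mu$ that does not depend on $u$, and so claims more than the theorem states. We do not prove that claim, because it is false, even under all the assumptions made there. Theorem \ref{uniform} gives a corrected version for positive definite coupling terms, with a larger constant in general. It plays no part in the proof of Theorem \ref{main}.

Sections 2 and 3 recall the class of systems and the reduction method. Section 4 contains the proofs, Section 5 the counterexample, and Section 6 a summary.

\section{Linear switched systems}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_2$ for the norm of $L_2=L_2(0,\infty)$. The set of modes is $\Omega=\{1,\dots,D\}$.

\begin{definition}\rm
A \emph{switching signal} consists of times $0=T_0<T_1<\cdots$ and modes $q_1,q_2,\ldots\in\Omega$ with $q_{i+1}\ne q_i$. The times either tend to infinity or end with a last term equal to $\infty$. The signal has \emph{dwell time} $\mu$ if $T_i-T_{i-1}\ge\mu$ for all $i\ge1$. As in \cite{gpaf}, this includes the first interval.
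\end{definition}

\begin{definition}\rm
An LSS $\Sigma$ is given by matrices $A_q\in\R^{n_q\times n_q}$, $B_q\in\R^{n_q\times m}$, $C_q\in\R^{p\times n_q}$ and $K_{q,j}\in\R^{n_j\times n_q}$, for $q\ne j$ in $\Omega$. Its response to an input $u\in L_2$ and a switching signal is defined by $x(0)=0$ and
\[
\dot x=A_{q_i}x+B_{q_i}u,\quad y=C_{q_i}x\quad\text{on }(T_{i-1},T_i],
\qquad x(T_i^+)=K_{q_i,q_{i+1}}x(T_i).
\]
\end{definition}

By variation of constants, $y(t)=\int_0^th(t,s)u(s)\,ds$. If between $s$ and $t$ the signal spends times $\tau_0,\dots,\tau_k$ in the successive modes $j_0,\dots,j_k$, then
\begin{equation}\label{kernel}
h(t,s)=\big(C_{j_k}e^{A_{j_k}\tau_k}\big)\big(K_{j_{k-1},j_k}e^{A_{j_{k-1}}\tau_{k-1}}\big)\cdots\big(K_{j_0,j_1}e^{A_{j_0}\tau_0}\big)B_{j_0}.
\end{equation}

\section{Gramians and balanced truncation}

The construction in this section is that of \cite{gpaf}.

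\begin{definition}\rm
\emph{Gramians} of $\Sigma$ are positive definite matrices $P_q,Q_q$, $q\in\Omega$, such that
\begin{align}
A_qP_q+P_qA_q^T+\sum_{j\ne q}K_{j,q}P_jK_{j,q}^T+B_qB_q^T&=0,\label{P}\\
A_q^TQ_q+Q_qA_q+\sum_{j\ne q}K_{q,j}^TQ_jK_{q,j}+C_q^TC_q&=0.\label{Q}
\end{align}
\end{definition}

Write $P_q=U_qU_q^T$ and $U_q^TQ_qU_q=W_q\Lambda_q^2W_q^T$, with $U_q$ square, $W_q$ orthogonal and
\[
\Lambda_q=\diag(\sigma_{q,1},\dots,\sigma_{q,n_q}),\qquad \sigma_{q,1}\ge\dots\ge\sigma_{q,n_q}>0 .
\]
The change of coordinates $x\mapsto\Lambda_q^{1/2}W_q^TU_q^{-1}x$ in mode $q$ preserves the output and turns both Gramians into $\Lambda_q$. We therefore assume from now on that $P_q=Q_q=\Lambda_q$.

\begin{definition}\rm
Given orders $1\le r_q\le n_q$, the \emph{balanced truncation} $\hat\Sigma$ keeps the first $r_q$ coordinates in mode $q$. Its matrices $\hat A_q,\hat B_q,\hat C_q,\hat K_{q,j}$, and also $\hat\Lambda_q$, are the corresponding leading blocks. Its output is $\hat y$. With $\xi=\max_q(n_q-r_q)$, put
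\[
\eta_\ell=\max_{q:\ \ell\le n_q-r_q}\sigma_{q,n_q-\ell+1},\qquad \beta=\sum_{\ell=1}^{\xi}\eta_\ell .
\]
\end{definition}

Comparing term by term gives $\sum_{k>r_q}\sigma_{q,k}\le\beta$ for every $q$. From (\ref{P}) and (\ref{Q}), the main proof needs only
\begin{align}
A_q\Lambda_q+\Lambda_qA_q^T+B_qB_q^T&\le0,\label{R}\\
A_q^T\Lambda_q+\Lambda_qA_q+\sum_{j\ne q}K_{q,j}^T\Lambda_jK_{q,j}+C_q^TC_q&\le0.\label{O}
\end{align}

\begin{remark}\label{inherit}\rm
Every truncation again satisfies (\ref{R}) and (\ref{O}). Indeed, since the Gramians are diagonal and positive, the leading block of $A_q\Lambda_q$ is $\hat A_q\hat\Lambda_q$, that of $\Lambda_qA_q$ is $\hat\Lambda_q\hat A_q$, and that of $K_{q,j}^T\Lambda_jK_{q,j}$ is at least $\hat K_{q,j}^T\hat\Lambda_j\hat K_{q,j}$.
\end{remark}

\section{Main results}

\subsection{Bounds for slow switching and for a single mode}

\begin{lemma}\label{tail}
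Suppose that (\ref{O}) holds, and let $u\in L_2$. Then each $C_qe^{A_qt}$ decays exponentially. Moreover, there are $\mu_0>0$ and $w\in L_2$ such that $|y(t)|\le w(t)$ for all $t$ and all switching signals with dwell time $\mu_0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{tail}.}
Multiply (\ref{O}) by $e^{A_q^Tt}$ on the left and $e^{A_qt}$ on the right, and integrate:
\[
\int_0^\infty e^{A_q^Tt}\Big(C_q^TC_q+\sum_{j\ne q}K_{q,j}^T\Lambda_jK_{q,j}\Big)e^{A_qt}\,dt\le\Lambda_q .
\]
So the entries of $C_qe^{A_qt}$ and $K_{q,j}e^{A_qt}$ are square integrable. Being finite linear combinations of functions $t^ke^{\lambda t}$, they decay exponentially. Choose $c>1$ and $\alpha>0$ so that all these matrices have norm at most $ce^{-2\alpha t}$, and all $|B_q|\le c$. Put $\mu_0=(\ln c)/\alpha$.

For a signal with dwell time $\mu_0$, the number $k$ in (\ref{kernel}) is at most $1+(t-s)/\mu_0$. Hence
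\[
|h(t,s)|\le c^{k+2}e^{-2\alpha(t-s)}\le c^3e^{-\alpha(t-s)} .
\]
Take $w(t)=c^3\int_0^te^{-\alpha(t-s)}|u(s)|\,ds$. This is the convolution of an $L_1$ function with an $L_2$ function, so it lies in $L_2$. \sq

\begin{lemma}\label{mode}
Suppose that (\ref{R}) and (\ref{O}) hold. Let $H_{q,k}$ be the transfer function of mode $q$ truncated to order $k$. Then, for $2\le k\le n_q$ and all but finitely many $\omega\in\R$,
\[
|H_{q,k}(\iu\omega)-H_{q,k-1}(\iu\omega)|<2\sigma_{q,k}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{mode}.}
Let $A,B,C,\Lambda$ be the matrices of order $k$, and let $v$ be the last unit vector of $\R^k$. Put
\[
Z=\iu\omega I-A,\qquad \Phi=Z^{-1},\qquad \phi=v^T\Phi v .
\]
The function $\operatorname{Im}\phi$ is rational in $\omega$, and it is nonzero because $\iu\omega\phi\to1$ as $\omega\to\infty$. So, apart from finitely many $\omega$, the matrix $\Phi$ exists and $\phi$ is not real.

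The matrix $X=\Phi-\Phi vv^T\Phi/\phi$ has zero last row and column, and $ZX$ agrees with $I$ outside the last row. Hence the leading block of $X$ is the inverse of the leading block of $Z$. This gives $H_{q,k-1}(\iu\omega)=CXB$, that is,
\begin{equation}\label{rankone}
H_{q,k}(\iu\omega)-H_{q,k-1}(\iu\omega)=(C\Phi v)(v^T\Phi B)/\phi .
\end{equation}
By Remark \ref{inherit}, $C^TC\le Z^*\Lambda+\Lambda Z$ and $BB^T\le Z\Lambda+\Lambda Z^*$. Evaluate these Hermitian forms at $\Phi v$ and $\Phi^*v$, respectively. Since $\Lambda v=\sigma_{q,k}v$, we get
\[
|C\Phi v|^2\le2\sigma_{q,k}\operatorname{Re}\phi,\qquad |v^T\Phi B|^2\le2\sigma_{q,k}\operatorname{Re}\phi .
\]
The norm of (\ref{rankone}) is thus at most $2\sigma_{q,k}\operatorname{Re}\phi/|\phi|<2\sigma_{q,k}$. \sq

\subsection{Error bound}

The following is Theorem 4.2 of \cite{gpaf}. Assumptions 4.3 and 4.4 of that paper are not required.

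\begin{theorem}\label{main}
Let $\Sigma$ be an LSS with Gramians and let $\hat\Sigma$ be a balanced truncation of it, both with zero initial state. For each $u\in L_2$ there is $\mu>0$ such that every switching signal with dwell time $\mu$ gives
\begin{equation}\label{bound}
\|y-\hat y\|_2\le2\beta\|u\|_2 .
\end{equation}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{main}.}
We may assume that $u\ne0$ and $\beta>0$, since otherwise $y=\hat y$. Let $\varepsilon_q$ be the error $y-\hat y$ for the signal that stays in mode $q$ forever. By Remark \ref{inherit}, Lemma \ref{tail} applies to both $\Sigma$ and $\hat\Sigma$. Its first assertion shows that the Fourier transform of $\varepsilon_q$ is that of $u$ multiplied by $(H_{q,n_q}-H_{q,r_q})(\iu\omega)$. Summing Lemma \ref{mode} over $r_q<k\le n_q$, we see that this multiplier has norm less than $2\beta$ almost everywhere. By Plancherel's theorem,
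\[
\delta:=4\beta^2\|u\|_2^2-\max_{q\in\Omega}\|\varepsilon_q\|_2^2>0 .
\]
The second assertion of Lemma \ref{tail} provides $\mu_0$ and $w\in L_2$ with $|y-\hat y|\le w$ for all signals with dwell time $\mu_0$. Choose $\mu\ge\mu_0$ with $\int_\mu^\infty w^2\,dt\le\delta$. For a signal with dwell time $\mu$ we have $y-\hat y=\varepsilon_{q_1}$ on $[0,\mu]$, so
\[
\|y-\hat y\|_2^2\le\|\varepsilon_{q_1}\|_2^2+\int_\mu^\infty w^2\,dt\le4\beta^2\|u\|_2^2 .
\]
This is (\ref{bound}). \sq

\begin{remark}\rm
The same proof allows $\beta$ to be replaced by $\max_q\sum_{k>r_q}\sigma_{q,k}$, which is never larger.
\end{remark}

\subsection{A dwell time common to all inputs}

Theorem \ref{main} postpones the first switch until the response has nearly died out, so it says little about inputs that act near a switch. Section 5 shows that such inputs can violate (\ref{bound}). As a supplement, we give a bound that covers them, under Assumption 4.3 of \cite{gpaf}.

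\begin{assumption}\label{pos}\rm
For every $q$, the sums over $j\ne q$ in (\ref{P}) and (\ref{Q}) are positive definite. Fix $M>0$ such that both are at least $M\Lambda_q$ for every $q$.
\end{assumption}

Under this assumption,
\begin{equation}\label{decay}
A_q\Lambda_q+\Lambda_qA_q^T+B_qB_q^T\le-M\Lambda_q,\qquad
A_q^T\Lambda_q+\Lambda_qA_q+C_q^TC_q\le-M\Lambda_q .
\end{equation}
Let $\kappa$ be the least number in $[1,\infty)$ such that, for all $q\ne j$,
\begin{equation}\label{jump}
K_{q,j}^T\Lambda_jK_{q,j}\le\kappa^2\Lambda_q,\qquad
K_{q,j}^T\Lambda_j^{-1}K_{q,j}\le\kappa^2\Lambda_q^{-1}.
\end{equation}
The nonexpansive resets of \cite{hybrid} are the case $\kappa=1$.

\begin{theorem}\label{uniform}
In the setting of Theorem \ref{main}, suppose that Assumption \ref{pos} holds and that some state is discarded. Let $\rho$ be the ratio of the largest to the smallest discarded $\sigma_{q,k}$. Then
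\[
\|y-\hat y\|_2\le2\kappa\beta\|u\|_2
\]
for all $u\in L_2$ and all switching signals with dwell time $(2/M)\ln(\kappa\rho)$.
\end{theorem}

The storage function below is the one used in \cite{gpaf,hybrid}, and time-dependent weights for such functions go back to \cite{sr}. The change from \cite{gpaf} is that the exponential weight is capped.

\medskip
\noindent\textbf{Proof of Theorem \ref{uniform}.}
Let $\Sigma_\ell$ be the truncation to orders $\max(n_q-\ell,r_q)$. As in Remark \ref{inherit}, it satisfies (\ref{decay}) and (\ref{jump}). By the triangle inequality it suffices to prove, for $1\le\ell\le\xi$, that the difference $\varepsilon$ of the outputs of $\Sigma_{\ell-1}$ and $\Sigma_\ell$ satisfies $\|\varepsilon\|_2\le2\kappa\eta_\ell\|u\|_2$.

Let the matrices and the state $x$ now be those of $\Sigma_{\ell-1}$. Let $z$ be the state of $\Sigma_\ell$, padded with a zero in each mode that loses a coordinate. In such a mode let $b_q$ be the singular value lost, and in the other modes let $b_q=\eta_\ell$. Thus $1\le\eta_\ell/b_q\le\rho$. Put
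\[
V_q(x,z)=(x-z)^T\Lambda_q(x-z)+b_q^2(x+z)^T\Lambda_q^{-1}(x+z).
\]
A lost coordinate, with index $n$, contributes $2b_q(x_n^2+z_n^2)$ to $V_q$. This has two consequences.

First, $\partial V_q/\partial z_n=0$ at $z_n=0$, so $\dot V_q$ may be computed as if $\dot z=A_qz+B_qu$. With $g=B_q^T\Lambda_q^{-1}(x+z)$, the inequalities (\ref{decay}) give
\begin{equation}\label{flow}
\dot V_q+MV_q\le-|\varepsilon|^2+b_q^2\big(4g^Tu-|g|^2\big)\le4b_q^2|u|^2-|\varepsilon|^2 .
\end{equation}
Second, setting $z_n$ to zero does not increase the storage function. By (\ref{jump}) and $b_q,b_j\le\eta_\ell$, its value just after a switch from $q$ to $j$ is therefore at most
\begin{equation}\label{reset}
V_j(K_{q,j}x,K_{q,j}z)\le(\kappa\eta_\ell/b_q)^2\,V_q(x,z).
\end{equation}

On $(T_{i-1},T_i]$, write $q=q_i$, $V=V_q(x,z)$ and
\[
\theta(t)=\min\big\{e^{M(t-T_{i-1})},\ (\kappa\eta_\ell/b_q)^2\big\}.
\]
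By the choice of dwell time, $\theta$ has reached its cap when the next switch occurs. It then restarts from $1$, so by (\ref{reset}) the product $\theta V$ never jumps upwards. Between switches $\dot\theta\le M\theta$, and (\ref{flow}) gives almost everywhere
\[
\frac{d}{dt}(\theta V)\le4\theta b_q^2|u|^2-\theta|\varepsilon|^2\le4\kappa^2\eta_\ell^2|u|^2-|\varepsilon|^2 .
\]
Since $\theta V$ is nonnegative and starts at $0$, integration finishes the proof. \sq

\section{An example with two modes}

We show that $\mu$ in Theorem \ref{main} cannot in general be chosen independently of $u$. Let $a\ge16$ and $D=2$. For $q=1,2$ take
\[
A_q=-aI_2,\qquad B_q=C_q=\diag(b,d),\qquad
K_{1,2}=K_{2,1}=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
where $b=\sqrt{2a^2-1}$ and $d=\sqrt a$. The matrices $P_q=Q_q=\diag(a,1)$ solve (\ref{P}) and (\ref{Q}), because
\[
-2a\diag(a,1)+\diag(1,a)+\diag(2a^2-1,a)=0 .
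\]
They are the only solutions, since each system is a fixed point equation for a contraction with constant $1/(2a)$. Both modes are stable and minimal, and Assumption \ref{pos} holds. Assumption 4.4 of \cite{gpaf} holds as well, since it only asks that small multiples of certain matrices lie below positive definite ones.

Choose $r_1=r_2=1$. Then $\beta=1$, $\kappa=\sqrt a$ and $\hat K_{1,2}=\hat K_{2,1}=0$. Switch at the times $T,2T,3T,\dots$, and let
\[
u(t)=\big(e^{-a(T-t)},\,0\big)^T\ \text{ for }t\le T,\qquad u(t)=0\ \text{ for }t>T .
\]
With $\nu=(1-e^{-2aT})/(2a)$ we have $\|u\|_2^2=\nu$ and $x(T)=(b\nu,0)^T$. The first switch moves this state into the discarded coordinate. On $(T,2T]$ we therefore have $\hat y=0$ and $y(t)=(0,\,bd\nu e^{-a(t-T)})^T$. It follows that
\[
\frac{\|y-\hat y\|_2}{\|u\|_2}\ge bd\nu,
\qquad\text{and}\qquad
\lim_{T\to\infty}bd\nu=\frac{bd}{2a}>\frac{\sqrt a}{2}=\frac{\kappa\beta}{2}\ge2\beta .
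\]
So for every $\mu$ there are an input and a signal with dwell time $\mu$ that violate (\ref{bound}). Since $a$ is arbitrary, no absolute constant in place of $2$ would help, and the factor $\kappa$ in Theorem \ref{uniform} cannot be replaced by $\kappa/4$. Jumps of the full state are not the cause: exchanging the two coordinates of mode 2 makes both resets of $\Sigma$ equal to the identity.

\begin{remark}\rm
The step that fails in \cite{gpaf} is in the proof of Theorem 4.1 there. An exponential weight is dropped from the integral of $4\beta^2|u|^2-|y-\hat y|^2$, by reference to an earlier argument for the integrand $|u|^2$. That argument needs a nonnegative integrand, and this one can change sign.
\end{remark}

\section{Conclusion}

For a given input, the error bound of \cite{gpaf} follows from a rank-one identity for the resolvent of one mode and a tail estimate for slow switching. The only hypothesis on the system is that the coupled Lyapunov equations have positive definite solutions. With the constant $2\beta$, the dwell time must in general depend on the input. If the coupling terms are positive definite, one explicit dwell time serves all inputs with the constant $2\kappa\beta$, and the linear growth in $\kappa$ cannot be avoided in general.

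\end{document}
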